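# Collapsing Inequalities versus Splitting: Lower Bounds for All Small Linear Encodings of the Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the collapsing inequalities of the bound propagation algorithm (BPA) can be replaced by splitting on bounds, if the input may first be re-encoded with new real variables. For the $n\times n$ assignment problem with forbidden edges the answer is negative. With propagation depth $2n$ and suitable choices, BPA refutes every unsatisfiable instance in at most $n^2+2$ steps. In contrast, for some $k=\Omega((n/\log^2 n)^{1/8})$, every linear encoding of size at most $2^k$, fixed before the forbidden edges are known, has an unsatisfiable instance on which splitting needs more than $2^k$ leaves. This holds even if unlimited propagation over the reals is free. Every such encoding also has an unsatisfiable instance on which BPA needs more than $k$ decision levels.

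## 1 Introduction

Bound propagation is used in constraint programming, in global optimisation and in the bound propagation algorithm (BPA) of Korovin and Voronkov [10]. It is incomplete, so it has to be combined with search. Interval solvers split the range of a variable and propagate in both parts. BPA gives the variable a value and extracts from each conflict a *collapsing inequality*, which it later forgets. In this paper we ask whether collapsing inequalities are essential. Could splitting do as well, if the system were first rewritten using new variables and lemmas? The rewriting may depend on the system, but it has to serve all the initial bounds supplied afterwards.

In the propositional analogue no rewriting is needed, since a DPLL run that forgets its lemmas is already a splitting tree. We show that for linear inequalities no small rewriting is enough. BPA has a refutation of quadratic length, with one conflict, for every unsatisfiable assignment problem. For splitting, either the encoding or some search tree has size $2^{\Omega((n/\log^2 n)^{1/8})}$. The encoding may have arbitrary real coefficients, the splitting points are arbitrary, and propagation may run to its limit. We also show that the short refutations have a cost which small encodings cannot remove: they need polynomially many nested decisions.

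The closest earlier result is due to Bessiere, Katsirelos, Narodytska and Walsh [3]. They turn unit propagation on a CNF encoding into a monotone circuit and apply Razborov's lower bound for matching [15]. That bound was raised to $2^{n^{1/3-o(1)}}$ in [6], and $2^{\Omega(\sqrt n)}$ is now known (see [9, Section 2]). Together with the simulation of small trees by nested probing [11], this gives a lower bound on splitting for CNF encodings, with a better exponent than ours.

That argument does not extend to real variables. Propagation need not terminate, although its limit can be found by linear programming [2,4], so it cannot simply be unrolled into a small circuit. There is also a continuum of splits and decisions. The bounds for real-valued circuits in [8,13] concern acyclic computations. Those in [16] allow linear programs as gates, and so cannot apply to a problem which is itself a small linear program.

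We use Razborov's approximation method, with real values as in [13] and sunflowers as in [6]. Convexity prevents its errors from accumulating during propagation. We then carry the approximation through nested splits and through conflict analysis, without enumerating the possible splitting points or learned inequalities.

Section 2 defines encodings and splitting trees, and Section 3 gives the short BPA refutations. Section 4 approximates unlimited propagation. The two lower bounds are proved in Sections 5 and 6. Appendix A contains the proof of a combinatorial lemma.

## 2 Preliminaries

We follow the terminology of [10]. A *literal* $l$ is a variable or its negation, $\bar l$ is its complement, and $l\sigma$ is its value under an assignment $\sigma$. Inequalities have the form

$$d_1l_1+\dots+d_ml_m+c\ge 0, \tag{1}$$

with distinct variables and positive real $d_i$. We write $l\le\beta$ for the bound $\bar l+\beta\ge0$. From (1) and bounds $l_i\le\beta_i$ for $i\ge2$, *bound-resulting resolution* derives $\bar l_1\le(c+\sum_{i\ge2}d_i\beta_i)/d_1$. From bounds on all the $l_i$ it derives $c+\sum_i d_i\beta_i\ge0$. Logarithms are binary.

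**DEFINITION 2.1 (Viable Box)** A *box* is the set of solutions of a set of bounds. A non-empty box $Q$ is *stable* for a system $\mathcal L$ if everything derived by bound-resulting resolution from an inequality of $\mathcal L$ and zero or more bounds true on $Q$ is true on $Q$. A box is *viable* if it contains a stable box. □

Propagation started from a viable box never reaches a contradiction, even in the limit. We will regard every non-viable box as refuted at no cost.

Let $n\ge2$. A *graph* is a set of edges of the complete bipartite graph with $n$ rows and $n$ columns. The *assignment system* $\mathcal A_n$ consists of the inequalities

$$x_{ij}\ge0,\qquad \sum_j x_{ij}-1\ge0\ \ (\text{row } i),\qquad 1-\sum_i x_{ij}\ge0\ \ (\text{column } j).$$

A graph $G$ defines the context $B_G=\{x_e\le0 : e\notin G\}$. The system $\mathcal A_n\cup B_G$ is satisfiable exactly when $G$ has a perfect matching.

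**DEFINITION 2.2 (Encoding)** An *encoding* is a finite system $\mathcal L$ of linear inequalities whose variables include all $x_e$, together with a solution $\sigma_M$ for each perfect matching $M$. We require $x_e\sigma_M=1$ for $e\in M$ and $x_e\sigma_M=0$ otherwise. The *size* of $\mathcal L$ is its number of variables plus its number of literal occurrences. □

Thus an encoding only has to be sound for perfect matchings. It may contain any lemmas and any auxiliary variables, but it does not depend on $G$.

**DEFINITION 2.3 (Splitting Tree)** A *splitting tree* is a finite binary tree in which the two branches at each inner node are labelled by bounds $y\le\beta$ and $y\ge\beta'$. Every $\sigma_M$ must satisfy at least one of the two. The tree *refutes* a box $Q$ if, for each leaf, the part of $Q$ satisfying the bounds on the path to that leaf is not viable. □

This covers ordinary splits, where $\beta'=\beta$, and strict splits, by taking $\beta'$ slightly above $\beta$. It also covers integer splits on variables that are integral in every $\sigma_M$. Rounding a bound counts as such a split. Propagation at inner nodes would add nothing, because a stable box at a leaf satisfies all bounds propagated on the way to it.

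Let us recall what we need about BPA. Its stack holds decisions $y=c$, each consisting of two bounds, and propagated bounds of depth at most $D$. The *decision level* is the number of decisions on the stack. Unfolding the derivation of a bound or a conflict expresses it as $I+I'$. Here $I$ is a non-negative combination of input inequalities, and $I'$ is one of decision bounds. The inequality $I$ is the *collapsing inequality* [10, Theorem 3.4].

When BPA decides $y$, it stores with $y$ the collapsing inequalities of the best bounds on $y$. At a conflict with inequality $I$ it jumps back to the last decision variable $y$ occurring in $I$, and then does one of two things:

- it changes the value of $y$ and stores $I$ with $y$; or
- it removes the decision, resolves $I$ upon $y$ with an inequality stored with $y$, and treats the resolvent as the new conflict.

A *refutation* ends with the conflict inequality $-1\ge0$.

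## 3 Short Refutations by Collapsing Inequalities

A derivation can use both bounds of a decision, and then the decision variable may cancel from the collapsing inequality. This has no propositional counterpart.

**EXAMPLE 3.1** Let $n=3$ and forbid all edges in column 3. The box with $x_{i3}=0$ and all other variables in $[0,1]$ is stable. Decide $x_{12}=0$ and $x_{31}=0$. Propagation gives in turn $x_{11}\ge1$, $x_{21}\le0$, $x_{22}\ge1$ and $x_{32}\le0$, and row 3 is in conflict. Each decision variable was used once in a row and once in a column. It therefore cancels, and the collapsing inequality is $-1\ge0$. No other values have to be tried. □

**THEOREM 3.2** If $G$ has no perfect matching and $D\ge2n$, then $\mathcal A_n\cup B_G$ has a BPA refutation with one conflict and at most $n^2+2$ transitions.

*Proof* By Hall's theorem we can renumber the rows and columns so that, for some $m$, the graph has no edge $(i,j)$ with $i\le m\le j$. Put on the stack the input bounds $x_{ij}\le0$ for $i\le m\le j$ and $x_{ij}\ge0$ for $j<m<i$. Decide $x_{ij}=0$ for all $i\le m$ and $j<m$ with $i\notin\{j,j+1\}$.

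For $j=1,\dots,m-1$, row $j$ gives $x_{jj}\ge1$, and then column $j$ gives $x_{j+1,j}\le0$. These bounds have depth less than $2n$. Now row $m$ is in conflict. The collapsing inequality is the sum of the first $m$ rows, the first $m-1$ columns and the input bounds listed above. This sum is $-1\ge0$. We used at most one transition per variable, followed by the rules Conflicting Bound and Contradiction. □

## 4 Approximating Bound Propagation

The hard instances come from random vertex covers. Let $C$ be a uniformly random subset of the $2n$ vertices, and let $G_C$ consist of all edges with an endpoint in $C$. With probability at least $1/4$ we have $|C|<n$, and then $G_C$ has no perfect matching.

A random graph $Z$ is *$(p,J)$-spread* if it always contains $J$, and $\Pr[A\subseteq Z]\le p^{|A|}$ for every $A$ disjoint from $J$. A function $T$ from graphs to $\mathbb R\cup\{-\infty\}$ has *width* $w$ if

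$$T(G)=\max\{T(K):K\subseteq G,\ |K|\le w\}\quad\text{for all }G.$$

Such a function is monotone and takes at most $(n^2+1)^w\le n^{3w}$ values.

We use integer parameters $a\ge1$, $b\ge5$ and a real parameter $p>0$. They are *admissible* if $p\,a^2b^3\log^2n\le\lambda_1$, where $\lambda_1>0$ is an absolute constant fixed in Appendix A. Functions of width $2b$ are called *narrow*.

**LEMMA 4.1 (Approximation)** For admissible parameters there is a map $T\mapsto T^*$ from functions of width $14b$ to narrow functions such that:

1. every value of $T^*$ is a value of $T$, and $T\le U$ implies $T^*\le U^*$;
2. $\Pr[T^*(G_C)>T(G_C)]\le n^{-ab}$.

Moreover, if $Z$ is $(p,J)$-spread, $|J|\le b$, and $Z'$ is an independent copy of $Z$, then:

3. $\Pr[T^*(Z)\ne T^*(J)]\le1/7$;
4. $\Pr[T^*(Z)<T(Z)\text{ or }T^*(Z\cup Z')<T(Z\cup Z')]\le2^{-b}$;
5. with probability at least $1-2^{-b}$ over $Z$, we have $\Pr_{Z'}[T^*(Z\cup Z')=T^*(Z)]\ge1/2$. □

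We prove this lemma in Appendix A.

Fix an encoding. Replace each inequality (1) by

$$s_1\le d_1l_1,\qquad s_i\le s_{i-1}+d_il_i\ \ (2\le i\le m),\qquad s_m+c\ge0,$$

with new variables $s_i$, and extend each $\sigma_M$ by the partial sums. An inference with (1) can be carried out by a sequence of inferences with the new inequalities. Hence a stable box for the new system projects to a stable box for the old one. It therefore suffices to establish viability for the new system.

Each inequality now has at most three variables, and the number $N$ of variables is at most the original size. Throughout this section we assume that the parameters are admissible and that

$$N^3\le2^{b-5}. \tag{2}$$

Let $\Omega$ be the convex hull of the $\sigma_M$, and choose $R$ with $\Omega\subset(-R,R)^N$. A vector $h$ indexed by literals defines the box $[h]$ with bounds $l\le h_l$.

Call a real vector $h$ *$\gamma$-supported* if the following holds for every set $\Delta$ of three variables and every literal $l$ on a variable in $\Delta$: some $\sigma\in\Omega$ satisfies the bounds of $h$ on $\Delta$ and has $l\sigma\ge h_l-\gamma$. If $h$ is $0$-supported then $[h]$ is stable. Indeed, such points $\sigma$ satisfy the premises of any inference on $\Delta$, and therefore its conclusion.

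A *profile* $g$ assigns to each literal $l$ a narrow function $g_l\le R$. It defines a box $[g(G)]$ which grows with $G$. In the *context profile*, $g_{x_e}(G)=0$ for $e\notin G$, and all other values are $R$.

Fix a profile $g$. There are finitely many graphs and $\Omega$ is compact. So we can choose $\gamma>0$ such that $[g(G)]$ is viable whenever some $\gamma$-supported $h$ satisfies $h\le g(G)$. Let $\Theta$ be a finite set with maximum $R$ which contains $-\infty$, $-R$ and all values of $g$, and has gaps of at most $\gamma$ in $[-R,R]$. Define

$$F_{\Delta,l}(h)=\min\{\theta\in\Theta:\ \theta>l\sigma\text{ for all }\sigma\in\Omega\text{ satisfying the bounds of }h\text{ on }\Delta\}.$$

This is a propagation step rounded strictly outwards. Its value is $-\infty$ if there is no such $\sigma$.

For a literal $l$, list the triples containing its variable as $\Delta_1,\dots,\Delta_\nu$. The pairs $(l,i)$ with $0\le i\le\nu$ are called *gates*, and there are at most $N^3$ of them. A *state* $h$ gives each gate a value in $\Theta$, and we put $h_l=h_{(l,\nu)}$. An assignment $\sigma$ *obeys* $h$ if $l\sigma\le h_{(l,i)}$ for all gates. Define a monotone operator on states by

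$$\Phi_G(h)_{(l,0)}=g_l(G),\qquad \Phi_G(h)_{(l,i)}=\min\{h_{(l,i-1)},\,F_{\Delta_i,l}(h)\}.$$

**LEMMA 4.2** Suppose $h\ge\Phi_G(h)$ and $\sigma,\sigma'\in\Omega\cap[g(G)]$. If $\sigma'$ obeys $h$, then so does $\sigma$.

*Proof* Otherwise, let $\tau$ be the last point obeying $h$ on the segment from $\sigma'$ to $\sigma$. Some gate satisfies $l\tau=h_{(l,i)}<l\sigma$. Take one with least $i$. We have $i>0$, since $h_{(l,0)}\ge g_l(G)\ge l\sigma$. As $\tau\in\Omega$, we have $F_{\Delta_i,l}(h)>l\tau$. Hence $l\tau=h_{(l,i)}\ge h_{(l,i-1)}\ge l\tau$, which contradicts the choice of $i$. □

A *test* is a family of graphs which is closed under adding edges and whose minimal members have at most $2b$ edges. We say that it *accepts* its members.

**LEMMA 4.3 (Propagation)** For every profile $g$ there is a test $\mathcal E$ with the following properties.

- **(A)** Except with probability $n^{(1-a)b}$ over $C$, if $\mathcal E$ accepts $G_C$ then $[g(G_C)]$ is viable.
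- **(B)** Let $(Z,\sigma)$ be a random pair taking finitely many values. If $Z$ is $(p,J)$-spread, $|J|\le b$, and always $\sigma\in\Omega\cap[g(Z)]$, then $\mathcal E$ accepts $J$.

*Proof* For each gate $u$ define narrow functions

$$h^0_u\equiv R,\qquad h^{t}_u=\big(G\mapsto\Phi_G(h^{t-1}(G))_u\big)^*.$$

The function in brackets depends monotonically on at most seven narrow functions, so it has width $14b$. By Lemma 4.1(1), the sequence $h^t$ is non-increasing and has values in $\Theta$. It therefore reaches a fixed point $h^\infty$. Choose any literal $l_0$, and let $\mathcal E$ accept $G$ when $h^\infty_{l_0}(G)>-\infty$.

*Property (A).* Put $h=h^\infty(G_C)$. By Lemma 4.1(2) and (2), we have $h\le\Phi_{G_C}(h)$ except with probability $n^{(1-a)b}$. This gives $h_l\le g_l(G_C)$ and $h_l\le F_{\Delta,l}(h)$ for all $l$ and $\Delta$.

Suppose also that $h_{l_0}>-\infty$. Then the bounds on every triple containing the variable of $l_0$ are satisfiable, so all $h_l$ are finite. By the definition of $F_{\Delta,l}$, the vector $(h_l)$ is $\gamma$-supported. Hence $[g(G_C)]$ is viable.

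*Property (B).* Call the pair $(Z,\sigma)$ *lost* at time $t$ if $\sigma$ does not obey $h^t(Z)$, and let $\mu_t$ be the probability of this. We have no useful bound on the number of iterations, so we cannot add up their errors. Instead we prove the following.

**Invariant 1.** $\mu_t\le5/32$ for all $t$.

Clearly $\mu_0=0$. Assume the invariant at time $t-1$, and let $(Z',\sigma')$ be an independent copy of the pair. By Lemma 4.1(4) and (2), with probability at least $31/32$ both $G=Z$ and $G=Z\cup Z'$ satisfy

$$h^t(G)\ge\Phi_G(h^{t-1}(G))\ge\Phi_G(h^t(G)). \tag{3}$$

If $\sigma$ obeys $h^{t-1}(Z)$, it also obeys $\Phi_Z(h^{t-1}(Z))$. This gives a first estimate $\mu_t\le5/32+1/32<1/4$.

Except with probability $1/32$, the graph $Z$ satisfies the conclusion of Lemma 4.1(5) for all the functions $h^t_u$. Fix a lost pair with such a $Z$, and a gate $u$ whose bound $\sigma$ violates. With probability at least $1/2-1/4$, the second pair is not lost and $h^t_u(Z\cup Z')=h^t_u(Z)$. In that case $\sigma'$ obeys $h^t(Z\cup Z')$ and $\sigma$ does not. Both lie in $\Omega\cap[g(Z\cup Z')]$, so by Lemma 4.2 condition (3) fails for $Z\cup Z'$. Therefore $(\mu_t-1/32)/4\le1/32$, which is the invariant at time $t$.

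It follows that $\mathcal E$ accepts $Z$ with probability at least $27/32$. By Lemma 4.1(3), it accepts $J$. □

## 5 Lower Bound on Splitting

A branch of a splitting tree may retain very few matchings, and these need not be spread. We restore spreadness by fixing some edges, as in the density-restoring partitions of [7].

Put $p_0=6/n$. A *cloud* is a pair $(Y,J)$, where $Y$ is a non-empty set of perfect matchings whose uniform distribution is $(p_0,J)$-spread. We call $J$ its *core* and $p_0^{-|J|}|Y|/n!$ its *weight*.

**LEMMA 5.1**

1. The set of all perfect matchings, with empty core, is a cloud of weight 1.
2. The core of a cloud of weight at least $2^{-b}$ has at most $b$ edges.
3. Let $(Y,J)$ be a cloud of weight $\alpha$, and let $\emptyset\ne X\subseteq Y$. For some $J'$, the members of $X$ containing $J'$ form a cloud with core $J'$ and weight at least $\alpha|X|/|Y|$.

*Proof* A random perfect matching contains $\ell\le n$ given edges with probability at most $(n-\ell)!/n!\le(3/n)^\ell$. This proves 1. It also shows that the weight of a cloud is at most $2^{-|J|}$, which proves 2.

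For 3, choose $J'$ maximising $p_0^{-|J'|}\,|\{M\in X:J'\subseteq M\}|$. Comparison with $J$ gives the bound on the weight. Comparison with the sets $J'\cup A$ gives spreadness. □

**THEOREM 5.2 (Splitting)** There is an absolute constant $\lambda>0$ with the following property. Let $k$ be an integer with $k^8\log^2n\le\lambda n$, and let $\mathcal L$ be an encoding of size at most $2^k$. Then there is a graph $G$ without a perfect matching such that every splitting tree refuting the box of $B_G$ has more than $2^k$ leaves.

*Proof* Since $2^k\ge n^2$, we have $k\ge2$. Set

$$\rho=2^{2k+2},\qquad b=k(2k+4),\qquad a=7k+2,\qquad p=2p_0.$$

These parameters are admissible when $\lambda$ is small enough, and (2) holds. Put $\eta_j=(4\rho)^{j-k}$ and $\delta_j=n^{(7j+1-a)b}$, so that $\eta_0=2^{-b}$ and $\eta_k=1$.

By induction on $j\le k$ we construct, for every profile $g$, a test of *level* $j$ with two properties.

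- **(A$_j$)** Except with probability $\delta_j$ over $C$, if the test accepts $G_C$ then no tree with fewer than $2^{j+1}$ leaves refutes $[g(G_C)]$.
- **(B$_j$)** If $(Y,J)$ is a cloud of weight at least $\eta_j$ and $\sigma_M\in[g(M)]$ for all $M\in Y$, then the test accepts $J$.

*Base case.* Use Lemmas 4.3 and 5.1(2).

*Inductive case.* We *probe* a literal $l$ in the current profile $g$ as follows. For each $\theta$ of the form $l\sigma_M$, add the bound $l\ge\theta$ to $g$ by replacing $g_{\bar l}$ with $\min(g_{\bar l},-\theta)$. Let $\mathcal E_\theta$ be the test of level $j-1$ for the resulting profile. Define

$$U(G)=\max\{\theta:\mathcal E_\theta\text{ accepts }G\},\qquad T=\min(g_l,U),$$

where $\max\emptyset=-\infty$. The function $U$ is narrow, so $T$ has width $4b$. The probe replaces $g_l$ by $T^*$ and leaves the rest of $g$ unchanged.

Perform $2^{k+1}$ rounds, in each of which all literals are probed in turn. This makes at most $\rho$ probes. The test of level $j$ is the test given by Lemma 4.3 for the final profile.

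*Property (A$_j$).* Discard $C$ in each of the following cases:

- at some probe, $T^*(G_C)>T(G_C)$;
- at some probe, (A$_{j-1}$) fails for a test $\mathcal E_\theta$ whose $\theta$ is a value of $U$;
- property (A) fails for the final profile.

There may be $n!$ thresholds $\theta$, but $U$ takes at most $n^{6b}$ values. The discarded probability is therefore at most

$$\rho\,(n^{-ab}+n^{6b}\delta_{j-1})+\delta_0\le3\rho\,n^{6b}\delta_{j-1}\le\delta_j.$$

For the remaining $C$, probes can only shrink the box $[g(G_C)]$. Suppose that at the start of a round this box is refuted by a tree with at least two and fewer than $2^{j+1}$ leaves. One subtree of the root has fewer than $2^j$ leaves. Write the bound leading to it as $l\ge\beta'$, and the other bound as $l\le\beta$.

Let $\theta=U(G_C)$ at the probe of $l$ in this round. If $\theta\ge\beta'$, the small subtree refutes the part of the current box where $l\ge\theta$. This contradicts (A$_{j-1}$), since $\mathcal E_\theta$ accepts $G_C$. So $\theta<\beta'$. As $\theta$ is either $-\infty$ or a value $l\sigma_M$, Definition 2.3 gives $\theta\le\beta$. After the round the box thus satisfies $l\le\beta$, and it is refuted by the other subtree alone.

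Each round reduces the tree in this way until one leaf remains. The final box is then not viable, and the test rejects $G_C$.

*Property (B$_j$).* Call $M\in Y$ *present* as long as $\sigma_M\in[g(M)]$ has held after every probe. A present matching can be removed by a probe only if $T^*(M)<T(M)$ or $U(M)<l\sigma_M$. By Lemma 4.1(4), the first case applies to at most $2^{-b}|Y|\le|Y|/(4\rho)$ matchings.

Suppose that the second case applies to at least $|Y|/(4\rho)$ present matchings. By Lemma 5.1(3), they contain a cloud $(Y',J')$ of weight at least $\eta_{j-1}$. Choose $M_0\in Y'$ minimising $\theta=l\sigma_{M_0}$. Every $\sigma_M$ with $M\in Y'$ satisfies $l\ge\theta$, so by (B$_{j-1}$) the test $\mathcal E_\theta$ accepts $J'$. It then accepts $M_0\supseteq J'$. Hence $U(M_0)\ge l\sigma_{M_0}$, a contradiction.

Each probe thus removes at most $|Y|/(2\rho)$ matchings, and at least half of $Y$ is present at the end. The uniform distribution on the present matchings is $(2p_0,J)$-spread. By Lemma 4.3(B), the test accepts $J$. This completes the induction.

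Finally, take the test of level $k$ for the context profile. By (B$_k$) and Lemma 5.1(1) it accepts the empty graph, and hence every graph. Since $\delta_k=n^{-b}<1/4$, property (A$_k$) holds for some $C$ with $|C|<n$. The box $[g(G_C)]$ lies in the box of $B_{G_C}$, so $G=G_C$ has the required property. □

## 6 Lower Bound on Decision Levels

Theorem 3.2 shows that a bound on splitting trees does not carry over to BPA. To bound the decision level we follow violated inequalities from the final conflict back to a collapsing inequality. We need three geometric facts about a finite multiset $P\subset\mathbb R^d$, where $d\le k$ and $k\ge2$.

- **(G1)** There is a *centrepoint* $\pi$: every closed halfspace containing $\pi$ contains at least $|P|/(d+1)$ points of $P$ [12, Section 1.4].
- **(G2)** For some $m=O(k^2\log k)$, with probability at least $1/2$, a sample of $m$ independent points of $P$ meets all these halfspaces. This is the $\varepsilon$-net theorem [12, Section 10.2]. The convex hull of such a sample contains $\pi$.
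- **(G3)** There is a family of $k^{O(k)}$ subsets of $P$ with the following property. For every linear inequality, the set of points violating it contains a member of the family which omits at most $|P|/4$ of those points.

Fact (G3) is the container lemma for halfspaces [5], after taking complements. It extends to multisets by moving repeated points slightly apart.

**LEMMA 6.1** Let $I$ be the collapsing inequality of a derivation from $\mathcal L\cup B_G$ and decision bounds on $y_1,\dots,y_j$. Let $Q$ be a stable box which satisfies $B_G$ and on which $y_1,\dots,y_j$ are constant. Then $I$ holds on $Q$.

*Proof* Change the constants in the decision bounds to the values that the variables have on $Q$, and repeat the same inferences. The multipliers do not change. The conclusion is therefore $I+I'$, where the linear term of $I'$ vanishes on $Q$. By stability the conclusion holds on $Q$, and hence so does $I$. □

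**THEOREM 6.2 (Decision Levels)** There is an absolute constant $\lambda>0$ with the following property. Let $k$ be an integer with $k^8\log^2n\le\lambda n$, and let $\mathcal L$ be an encoding of size at most $2^k$. Then there is a graph $G$ without a perfect matching such that, for every depth limit $D$, every BPA refutation of $\mathcal L\cup B_G$ reaches a decision level greater than $k$.

*Proof* We first describe what BPA can derive within $k$ levels. For a list $\mathbf y$ of at most $k$ variables, call an inequality *available at* $\mathbf y$ if all its variables occur in $\mathbf y$ and one of the following holds:

1. it is the collapsing inequality of a derivation whose decision bounds are on variables of $\mathbf y$;
2. it is a positive combination of one or two inequalities available at the same list $\mathbf y,y$, which has one more variable and length at most $k$.

Consider a derivation that stays within $k$ levels. By induction on its length, the inequalities stored with the $j$th decision are available at the list of the first $j$ decision variables. Likewise, the conflict inequality is available at the list of all current decision variables. Indeed, new collapsing inequalities fall under 1, while jumping back and resolving fall under 2. So a refutation makes $-1\ge0$ available at the empty list. We will choose $G$ for which this is impossible.

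Set $b=4k+5$ and $p=2mp_0$, with $m$ from (G2). Let $a$ be a sufficiently large constant multiple of $k$. Then $p\,a^2b^3=O(k^7\log k/n)$, so the parameters are admissible when $\lambda$ is small enough. Condition (2) also holds.

*A tree of clouds.* We build a tree that does not depend on $C$. A node at depth $j\le k$ consists of a list $\mathbf y$ of $j$ variables and a cloud $(Y,J)$ of weight at least $16^{-j}$. In particular $|J|\le b$. The root has the empty list and the cloud of all perfect matchings.

Take a node at depth $j<k$ and a variable $y$. Apply (G3) to the projections of the $\sigma_M$, for $M\in Y$, onto $\mathbf y,y$. Consider each member $X\subseteq Y$ of the resulting family with $|X|\ge|Y|/4$. Repeatedly remove clouds from $X$ by Lemma 5.1(3), until fewer than $|Y|/16$ matchings remain. The removed clouds, with the list $\mathbf y,y$, are the *children for* $(y,X)$. They cover at least $3|Y|/16$ matchings, and their cores are distinct.

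Each node has at most $N\,k^{O(k)}n^{3b}$ children, so the tree has $n^{O(kb)}$ nodes. We require two properties of $C$ at each node whose core is contained in $G_C$.

*(i) For each $(y,X)$, some child for $(y,X)$ has its core contained in $G_C$.*

Let $T(G)=1$ if $G$ contains one of these cores, and $T(G)=0$ otherwise. For a random $M\in Y$ we have $\Pr[T(M)=1]\ge3/16>1/7+2^{-b}$. By Lemma 4.1(3,4), $T^*(J)=1$. Thus $J\subseteq G_C$ implies $T^*(G_C)=1$. By Lemma 4.1(2), the requirement for $(y,X)$ fails with probability at most $n^{-ab}$.

*(ii) Some stable box satisfies $B_{G_C}$ and fixes $\mathbf y$ at a point $\pi$ in the convex hull of the projections of the $\sigma_M$, $M\in Y$.*

Let $\pi$ be a centrepoint of these projections. Sample $m$ matchings from $Y$, and condition on the event in (G2). Let $Z$ be their union, and let $\sigma$ be a convex combination of their solutions that projects to $\pi$. Before conditioning, $Z$ is $(mp_0,J)$-spread, so afterwards it is $(p,J)$-spread.

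Apply Lemma 4.3 to the context profile with the bounds $\mathbf y=\pi$ added. The test accepts $J$, and hence every $G_C\supseteq J$. So (ii) fails with probability at most $n^{(1-a)b}$.

There are $n^{O(kb)}$ requirements, with an implied constant independent of $a$. By the choice of $a$, their total failure probability is below $1/4$. Fix $C$ satisfying all of them with $|C|<n$, and put $G=G_C$.

*Conclusion.* We claim that, at a node with $J\subseteq G$, no inequality available at $\mathbf y$ is violated by all $\sigma_M$ with $M\in Y$. Otherwise take a counterexample of greatest depth, with inequality $I$.

If $I$ is available by 1, then it is violated at the point $\pi$ of (ii). This contradicts Lemma 6.1.

If $I$ is available by 2, then some inequality $I'$ available at $\mathbf y,y$ is violated by at least half of $Y$. By (G3), it is violated throughout one of the sets $X$ with $|X|\ge|Y|/4$. By (i), some child for $(y,X)$ has its core in $G$. This child and $I'$ form a deeper counterexample.

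At the root, the claim says that $-1\ge0$ is not available at the empty list. □

## 7 Conclusions

On the assignment problem, collapsing inequalities give refutations of quadratic length. Splitting on bounds needs an encoding or a tree of size $2^{n^{1/8-o(1)}}$, even with unlimited propagation over the reals. In encodings below this size BPA needs $n^{1/8-o(1)}$ decision levels, whatever its depth limit. These results compare the best possible refutations, and do not analyse heuristics for finding them.

The exponent $1/8$ is unlikely to be optimal. From above, adding all $2^{O(n)}$ Hall inequalities gives an encoding that needs no search. We leave open whether Theorem 5.2 extends to solvers that learn and reuse disjunctions of bounds.

## A Proof of Lemma 4.1

We use the robust sunflower lemma [1,14], in the form of [6, Lemma 1].

**THEOREM A.1** There is a constant $\lambda_0\ge1$ such that the following holds for $0<\varepsilon\le1/2$. Every family of at least $(\lambda_0\log(v/\varepsilon))^v$ sets of size $v$ has a subfamily of at least two sets, with intersection $V_0$, such that a uniformly random set contains $V\setminus V_0$ for some member $V$ of the subfamily with probability at least $1-\varepsilon$. □

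Put

$$W=15b,\qquad \varepsilon=n^{-3W-ab},\qquad \kappa=\lambda_0\log(2W/\varepsilon),\qquad r=108\,W\kappa^2.$$

Then $r=O(a^2b^3\log^2n)$. Fix $\lambda_1$ so that admissibility implies $pr\le1/16$. The next lemma adapts the random labelling of [6] to arbitrary graphs and vertex covers.

**LEMMA A.2** Let $1\le\ell\le W$. Every family of at least $r^\ell$ graphs with $\ell$ edges has a subfamily $\mathcal S$ and a graph $A_0$ with two properties. Every member of $\mathcal S$ properly contains $A_0$. With probability at least $1-\varepsilon$, some member of $\mathcal S$ is contained in $A_0\cup G_C$.

*Proof* At least a fraction $1/(2\ell)\ge2^{-\ell}$ of the graphs have the same number $v\le2\ell$ of non-isolated vertices. Label all $2n$ vertices independently at random from $\{1,\dots,v\}$. A given one of these graphs receives $v$ distinct labels with probability $v!/v^v\ge9^{-\ell}$. Fix a labelling for which at least this fraction of them do.

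There are at most $\binom{2\ell^2}{\ell}\le(6\ell)^\ell$ graphs with $\ell$ edges on the labels. Hence at least $(r/(108\ell))^\ell\ge\kappa^v$ of our graphs have the same image under the labelling. These graphs are determined by their vertex sets.

Apply Theorem A.1 to those vertex sets, and let $\mathcal S$ be the corresponding graphs. They all have the same set $A_0$ of edges inside $V_0$. Each has a non-isolated vertex outside $V_0$, so it properly contains $A_0$. If $C$ contains all its vertices outside $V_0$, then all its edges outside $A_0$ lie in $G_C$. □

*Proof of Lemma 4.1.* Let $H$ have width $W$. A *defect* of $H$ is a pair $(K,\theta)$ such that

$$|K|\le W,\qquad H(K)<\theta,\qquad \Pr[H(K\cup G_C)\ge\theta]\ge1-\varepsilon.$$

Start with $H=T$. While there is a defect, choose one with the largest $\theta$, which is necessarily a value of $H$. Replace $H(G)$ by $\max(H(G),\theta)$ for all $G\supseteq K$. This preserves the width.

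A repair creates no defect with a larger threshold. So the thresholds used do not increase, each $K$ is chosen at most once, and there are at most $n^{3W}$ repairs. Every defect-free function of width $W$ above $T$ stays above $H$ after each repair. The final $H$ is therefore the least such function, and it depends monotonically on $T$. Define

$$T^*(G)=\max\{H(K):K\subseteq G,\ |K|\le2b\}.$$

*Items 1 and 2.* Item 1 follows from the construction. A repair changes the value at $G_C$ only if $K\subseteq G_C$ and $H(K\cup G_C)<\theta$. This has probability at most $\varepsilon$, and summing over the repairs gives item 2.

*Critical sets.* Call a non-empty set $A$ of edges *critical over* $K$ if it is disjoint from $K$, $|K\cup A|\le W$, and $H(K\cup A)>H(K\cup A')$ for all $A'\subsetneq A$.

Fewer than $r^\ell$ sets of size $\ell$ are critical over a given $K$. Otherwise take $\mathcal S$ and $A_0$ from Lemma A.2. Then $K\cup A_0$, with $\theta=\min_{A\in\mathcal S}H(K\cup A)$, would be a defect.

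*Item 3.* Suppose $T^*(Z)>T^*(J)=H(J)$. Then $H(J\cup K)>H(J)$ for some $K\subseteq Z$ with $|K|\le2b$. A minimal subset of $K\setminus J$ that raises the value is critical over $J$. The probability that $Z$ contains a critical set is at most $\sum_{\ell\ge1}(pr)^\ell\le1/7$.

*Item 4.* Let $G$ be $Z$ or $Z\cup Z'$. Choose $K\subseteq G$ with $|K|\le14b$ and $T(K)=T(G)$. Take a minimal $A\subseteq K\setminus J$ with $H(J\cup A)\ge T(G)$. If $|A|\le b$, then $T^*(G)\ge T(G)$. Otherwise $Z\cup Z'$ contains a set critical over $J$ with more than $b$ edges. Since $Z\cup Z'$ is $(2p,J)$-spread, this has probability at most $\sum_{\ell>b}(2pr)^\ell\le2^{-b}$.

*Item 5.* Let $f$ be the probability that $Z$ fails the conclusion. Take independent copies $Z_1,\dots,Z_b$. With probability at least $2^{-b}f$ we have

$$T^*(Z\cup Z_i)>T^*(Z)\quad\text{for all } i. \tag{4}$$

Assume (4) and put $J_0=J$. We construct sets $A_i$ and $J_i\subseteq Z$ for as long as $|A_1|+\dots+|A_{i-1}|<b$. At step $i$ we have $|J_{i-1}|\le2b$, so

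$$H(J_{i-1})\le T^*(Z)<T^*(Z\cup Z_i).$$

As in item 3, some $A_i\subseteq Z\cup Z_i$ is critical over $J_{i-1}$. Put $J_i=J_{i-1}\cup(A_i\cap Z)$. The construction stops within $b$ steps, with total size $\ell=\sum_i|A_i|\ge b$.

For a given $\ell$, there are at most $2^{\ell-1}$ choices for the sizes $|A_i|$, at most $r^\ell$ choices for the sets $A_i$, and $2^\ell$ choices for their parts $A_i\cap Z$. These parts are pairwise disjoint and disjoint from $J$, while the rest of each $A_i$ lies in $Z_i\setminus J$. So each choice occurs with probability at most $p^\ell$. Therefore

$$2^{-b}f\le\tfrac12\sum_{\ell\ge b}(4pr)^\ell\le4^{-b},$$

and $f\le2^{-b}$. □
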